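# Dying ReLU and the Learning Rate: Death During Training at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU neuron is dead when it outputs zero on every training input. The usual explanation of such deaths is a learning rate that is too large, yet the existing theory for deep networks concerns death at initialization. We prove that training itself kills ReLU networks of every depth. First, for any architecture, almost every initialization, and any inputs in the open unit ball, stochastic gradient descent with a sufficiently large learning rate kills an entire layer. Second, we locate the onset of neuron death in wide He-initialized networks trained by gradient descent on positively correlated or linearly independent inputs. The threshold is exactly $2/\lambda$, where $\lambda$ is the top eigenvalue of the neural tangent kernel. Below it, a vanishing fraction of the neurons die. Above it, a positive fraction die permanently. On positively correlated inputs, most learning rates far above the threshold kill nearly all of the first layer.

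## 1. Introduction

The rectified linear unit (ReLU) has zero derivative on the negative half-line. A neuron that is inactive on all the training data therefore receives no gradient, and if this happens to a whole layer, the network is constant on the data from then on. This is the dying ReLU problem. Practitioners are taught that it is caused by a large gradient step, and that the remedy is a smaller learning rate [10].

Previous work falls into three groups. The first studies initialization. Lu, Shin, Su and Karniadakis [15] distinguish networks that are *born dead* from networks that are dead after training. They prove that the probability of being born dead tends to one with the depth $L$, and that under symmetric initialization it is at most $L2^{-N}$ at width $N$. Further bounds and consequences appear in [5, 17, 18]. The experiments in [15] also contain networks that are born alive and collapse during training, which their theorems do not explain.

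The second group studies death during training, through single-neuron models [2, 6, 7] and through experiments on larger networks [6, 8].

The third group studies large learning rates. Lewkowycz et al. [14] found that a wide network leaves the kernel regime above the learning rate $2/\lambda$, and they describe a catapult phase followed by a divergent phase. Rigorous analyses cover quadratic models and shallow networks [9, 16, 22]. The work closest to ours is that of Meltzer, Chen and Liu [16], who observe experimentally that ReLU activations become sparser as the learning rate grows beyond $2/\lambda$. To our knowledge, it has not been proved that large learning rates kill the neurons of a deep network.

A small example shows the mechanism. Fit $|x|$ at $x=\pm\frac12$ with
$$a\,\mathrm{ReLU}(wx+b)+a\,\mathrm{ReLU}(-wx+b)+c,$$
starting from $(w,b,a,c)=(1,0,\frac12,0)$. Train all seven parameters by gradient descent on the loss (2.1) below, with step size 4. The symmetry between the two neurons is preserved. The first step overshoots to $(\frac98,\frac14,\frac34,1)$. The second step overcorrects to $w=\frac{75}{256}$ and $b=-\frac{181}{128}$, and both neurons are dead.

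In a deep network the situation is less clear. Backpropagated signals have mixed signs, and neurons beyond the first layer can revive. We show that the mechanism nevertheless prevails.

- **Every architecture dies.** Under stochastic gradient descent (SGD), the probability that the whole network dies tends to one as the learning rate grows (Theorem 3.1). Neither width nor an asymmetric initialization prevents this.
- **Neuron death has a sharp threshold.** In a wide network of any fixed depth, gradient descent kills $o(N)$ neurons when $\eta<2/\lambda$ and at least $cN$ neurons when $\eta>2/\lambda$ (Theorem 4.1).
- **Far above the threshold, death is nearly total.** For most large learning rates, which need not grow with the width, almost the whole first layer dies in $O(\log N)$ steps (Theorem 4.2 and Corollary 4.3).

The proofs borrow several ideas. The max-plus rule for the degrees of subtraction-free expressions is familiar from tropical mathematics [19]. Our description of the initialization uses Gaussian conditioning as in [3, 21]. The sparse perturbation estimates follow Allen-Zhu, Li and Song [1], and the subcritical half of Theorem 4.1 is the standard kernel argument [1, 12, 13]. The alignment of the residual with the top eigenvector is described in [14], and the low-rank effect of one large step is studied in [4]. We prove the versions that we need.

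Section 2 fixes the notation. Section 3 treats arbitrary architectures, Section 4 treats wide networks, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Mathematical setup

Let $\phi(z)=\max\{z,0\}$, with the usual convention $\phi'(0)=0$. A network with $L\ge2$ layers and widths $N_0=d,\ N_1,\dots,N_{L-1},\ N_L=1$ is given by
$$\mathcal N^1(x)=W^1x+b^1,\qquad \mathcal N^\ell(x)=W^\ell\phi(\mathcal N^{\ell-1}(x))+b^\ell\quad(2\le\ell\le L).$$
All weights and biases are trained, and $\theta(t)$ denotes their values after $t$ steps. For training data $(x_k,y_k)_{k=1}^m$ with arbitrary real labels, the loss is
$$\mathcal L(\theta)=\frac1m\sum_{k=1}^m\mathcal L_k(\theta),\qquad \mathcal L_k(\theta)=\tfrac12\big(\mathcal N^L(x_k)-y_k\big)^2. \tag{2.1}$$

A hidden neuron is *active* on $x_k$ if its preactivation there is positive. It is *dead* if it is active on no training input, and *alive* otherwise. The *network is dead* if all neurons of some hidden layer are dead.

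Two kinds of death are permanent.

- A dead neuron of the first layer has fixed inputs and receives no gradient, so it stays dead.
- A dead layer blocks the gradient to itself and to all earlier layers. A dead network therefore stays dead, and at every later time it takes the same value on all training inputs.

## 3. Dying probability after training

SGD with batch size $B$ and batches $\mathcal B_t$ is the iteration
$$\theta(t+1)=\theta(t)-\frac{\eta}{B}\sum_{k\in\mathcal B_t}\nabla\mathcal L_k(\theta(t)).$$
We allow either of two sampling rules.

- **(S1)** $B=1$, and the samples are used in any order in which each occurs infinitely often.
- **(S2)** $B$ is arbitrary, and all batch entries are drawn independently and uniformly.

**Theorem 3.1.** *Fix any architecture, and suppose that $x_j\cdot x_k>-1$ for all $j,k$. For Lebesgue-almost every $\theta(0)$, the following holds for every order in (S1) and almost surely under (S2). There are $T$ and $\eta_0$ such that, for every $\eta>\eta_0$, the network is dead from step $T$ onward.*

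*In particular, if $\theta(0)$ is drawn from any density, independently of the batches, then*
$$\lim_{\eta\to\infty}P(\text{the network is dead after finitely many steps})=1 .$$

*Proof.* See Appendix A. ∎

The assumption on the data holds for all inputs in the open unit ball and for all inputs with nonnegative coordinates. Theorem 3.1 is the training counterpart of the first theorem of [15], with the learning rate in place of the depth.

**Remark 3.2.** Suppose in addition that some $w$ satisfies $w\cdot x_k>0$ for all $k$. Then any of the biases may be initialized at fixed nonnegative values, and the theorem holds for almost every value of the other parameters. If the output bias is among those fixed, a null set of label vectors must be excluded. This covers the He initialization [11] and the randomized asymmetric initialization of [15]. The justification is at the end of Appendix A.

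Theorem 3.1 is qualitative. It gives no bound on $\eta_0$, it concerns exact arithmetic, and for $B>1$ its proof waits for a rare run of batches. We next show that in wide networks, death begins at learning rates of the ordinary size.

## 4. The critical learning rate of wide networks

In this section all hidden widths equal $N$, and $N\to\infty$ with $L$, $m$ and the labels fixed. "With high probability" means with probability tending to one. We use the He initialization: the weights are independent with $W^\ell_{ij}\sim N(0,2/N_{\ell-1})$, and the biases are zero. We train by full-batch gradient descent, with step size $\eta/N_{\ell-1}$ in layer $\ell$.

The input dimension is either fixed or equal to $N$. In the second case the numbers $x_j\cdot x_k/d$ are held fixed, and the method is plain gradient descent with the single step size $\eta/N$. We assume one of the following conditions.

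- **(P)** $x_j\cdot x_k>0$ for all $j,k$, and no two inputs are parallel.
- **(I)** The inputs are linearly independent.

Set $\Sigma^1_{jk}=2x_j\cdot x_k/d$, $\ G^0_{jk}=\lim_{N\to\infty}(x_j\cdot x_k+1)/d$, and $\Delta^L_{jk}=1$. For $1\le\ell<L$, let $Z^\ell\sim N(0,\Sigma^\ell)$ and define
$$G^\ell_{jk}=E\,\phi(Z^\ell_j)\phi(Z^\ell_k),\qquad \Sigma^{\ell+1}=2G^\ell,\qquad \Delta^\ell_{jk}=2\Delta^{\ell+1}_{jk}\,P(Z^\ell_j>0,\,Z^\ell_k>0).$$
The neural tangent kernel [12] is the $m\times m$ matrix
$$H_{jk}=\frac1m\sum_{\ell=1}^L\Delta^\ell_{jk}G^{\ell-1}_{jk}.$$
Let $\lambda$ be its largest eigenvalue, and put $\mu=\eta\lambda-1$.

### 4.1 A sharp threshold

**Theorem 4.1.** *Assume (P) or (I), and fix $L\ge2$ and $\eta>0$.*

*(a) If $\eta<2/\lambda$, then with high probability the loss tends to zero, and all but $o(N)$ hidden neurons are active on the same set of training inputs at all times.*

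*(b) If $\eta>2/\lambda$, there is $c>0$, independent of $N$, with the following property. With high probability, at least $cN$ first-layer neurons that were alive at initialization are permanently dead after $(1+o(1))\frac{\log N}{2\log\mu}$ steps.*

*Proof.* See Appendix C. ∎

Part (b) holds whether or not the loss later recovers. Comparing $\lambda$ with the diagonal and the trace of $H$ gives
$$\frac{L\max_k|x_k|^2}{md}\le\lambda\le\frac{L\max_k|x_k|^2+1}{d}.$$
For $d=N$, the critical step size $2/(\lambda N)$ is therefore of order $1/(NL)$. Width protects a network from being born dead, but it lowers the step size at which neurons start to die.

### 4.2 Extinction of the first layer

Given $K>1$, call a width $N$ *nonresonant* if $\sqrt N$ lies in none of the intervals $[\mu^t/K,\,K\mu^t]$, $t\in\mathbb N$. When $\mu>K^2$, the resonant widths have logarithmic density $2\log K/\log\mu$, which tends to zero as $\eta$ grows.

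**Theorem 4.2.** *Assume (P), and fix $L\ge2$ and $\varepsilon>0$. There is $K>1$, independent of $\eta$, such that whenever $\mu>\max\{2,K^2\}$,*
$$\liminf_{N\to\infty,\ N\text{ nonresonant}}P\big(\text{at least }(1-\varepsilon)N\text{ first-layer neurons end up dead}\big)\ge1-\varepsilon .$$
*The deaths occur within $(1+o(1))\frac{\log N}{2\log\mu}$ steps. For $L=2$, the same bound holds for the event that the whole network dies and its output on the data converges to the mean label.*

*Proof.* See Appendix D. ∎

The restriction on widths disappears if we average over learning rates.

**Corollary 4.3.** *Assume (P), and fix $L\ge 2$ and $\varepsilon>0$. There is $\eta_1$ such that, if $\eta$ is drawn independently from any density on $[\eta_1,\infty)$, the probability bounds of Theorem 4.2 hold as $N\to\infty$ through all widths.*

*Proof.* Take $K$ from Theorem 4.2 for $\varepsilon/2$. Choose $\eta_1$ so that $\eta\ge\eta_1$ implies $\mu>\max\{2,K^2\}$ and $\log K/\log\mu\le\varepsilon/4$. If $N$ is resonant, then $\log N/(2\log\mu)$ is within $\varepsilon/4$ of an integer. The variable $1/(2\log\mu)$ has a density, so by the Riemann–Lebesgue lemma $\log N/(2\log\mu)$ is asymptotically uniform modulo one. Resonance thus has limiting probability at most $\varepsilon/2$. By the reverse Fatou lemma, the same bound holds for failure at a nonresonant width. ∎

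## 5. Conclusion

We have proved the learning-rate explanation of the dying ReLU for networks of every depth. On normalized data, sufficiently large SGD steps kill every architecture from almost every starting point. In wide networks, a positive fraction of the neurons die as soon as the linearized dynamics become unstable, and on positively correlated data most large learning rates kill nearly the whole first layer.

Three questions remain open. We have no bound on $\eta_0$ in Theorem 3.1. We do not know whether resonant widths must be excluded from Theorem 4.2. For $L\ge3$, we do not know whether full-batch descent also kills the few neurons that survive in that theorem.

## Appendix A. Proof of Theorem 3.1

We treat the learning rate as an indeterminate and keep track of degrees. Put $\zeta=-\eta$ and $\Gamma_{jk}=x_j\cdot x_k+1>0$. The *variables* of the network are:

- the first-layer preactivations $u_{ij}=\mathcal N^1_i(x_j)$;
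- the weights of layers $2,\dots,L$ and the biases of layers $2,\dots,L-1$;
- the numbers $\beta_j=b^L-y_j$.

Regard the output neuron as always active. The residual $r_k=\mathcal N^L(x_k)-y_k$ is a sum of products of at most $L$ variables. There is one product for each path that starts at some $u_{ik}$, at a hidden bias, or at $\beta_k$, and reaches the output through neurons active on $x_k$.

A sample $k$ in the batch adds
$$\frac\zeta B\,r_k\frac{\partial r_k}{\partial\omega},\qquad \frac\zeta B\,r_k,\qquad \frac\zeta B\,r_k\frac{\partial r_k}{\partial u_{ik}}\Gamma_{kj} \tag{A.1}$$
to a weight or hidden bias $\omega$, to $\beta_j$, and to $u_{ij}$, respectively. These formulas contain no subtraction.

Let $\mathcal P$ be the set of polynomials in $(\theta(0),\zeta)$ obtained by sums and products from the initial variables, $\zeta$, $1$, $1/B$ and the $\Gamma_{jk}$. This set is countable. Degrees always refer to $\zeta$.

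**Lemma A.1.** *For almost every $\theta(0)$, every $Q\in\mathcal P$ is a nonzero polynomial in $\zeta$, and $\deg(Q+Q')=\max\{\deg Q,\deg Q'\}$ for all $Q,Q'\in\mathcal P$.*

*Proof.* Choose $\theta^*$ at which all initial variables are positive. For example, take $W^1=0$, take $b^L$ large, and set all other parameters to 1. By induction on the construction of $Q$, the coefficient of each power of $\zeta$ is either identically zero in $\theta(0)$ or positive at $\theta^*$, and at least one coefficient is of the second kind. No coefficient of the second kind can therefore cancel identically in a sum. Discard the zero sets of all such coefficients. They form a countable union of null sets. ∎

Fix such a $\theta(0)$. A *formal run* is SGD carried out on polynomials in $\eta$, where a polynomial counts as positive if it is positive for all large $\eta$. Finitely many steps involve only finitely many signs, so they agree with actual SGD for all sufficiently large $\eta$. It suffices to show that the formal run dies.

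In a formal run, all variables, preactivations and residuals lie in $\mathcal P$. Each derivative in (A.1) lies in $\mathcal P$ or is zero. If $\partial r_k/\partial\omega\neq0$ for a variable $\omega$, the path expansion and Lemma A.1 give
$$\deg\omega+\deg(\partial r_k/\partial\omega)\le\deg r_k .$$
Induction on time, using (A.1), now yields three facts.

- **(F1)** The degrees of $u_{ij}$ and $\beta_j$ do not depend on $j$. Write $M(t)$ for the degree of $\beta_j$ at time $t$. Then $M(t+1)=1+\max_{k\in\mathcal B_t}\deg r_k$.
- **(F2)** A nonzero increment at step $t$ has larger degree than the variable it changes, and its degree exceeds $M(t)$. The new value therefore has the sign and the degree of the increment.
- **(F3)** At time $t$, every variable has degree at most $2M(t)$.

Call a step *pure* if its batch consists of copies of one sample. Its *record* lists that sample, the activity of every hidden neuron on every input before the step, and the signs ($+$, $-$ or $0$) of all increments. There are finitely many possible records.

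**Lemma A.2.** *No infinite sequence of records has all of the following properties: every sample is used infinitely often; no record shows a dead layer; and every finite initial segment is produced by consecutive pure steps of some formal run.*

*Proof.* Suppose such a sequence exists, and index time by position in it. All time thresholds below depend only on the records. Statements about degrees are made in any run that realizes a sufficiently long initial segment.

The *level* of a step is the largest index of a hidden layer with no neuron active on the sample used, or 0 if there is no such layer. A step of level $e$ changes exactly the active neurons of layers $\ell>e$. For each such neuron it changes the bias and the weights coming from active neurons, or all the $u_{ij}$ if $\ell=1$.

Let $e$ be the smallest level that occurs infinitely often, and call the steps of level $e$ *main steps*. If $e=L-1$, then eventually only $b^L$ changes. Since every sample keeps being used, the last hidden layer is then dead, which is excluded. So $e\le L-2$.

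*Step 1: a set of neurons that is only pushed upward.* Eventually layers $1,\dots,e$ do not change, and neither does $W^{e+1}$ if $e\ge1$. A neuron $i$ of layer $e+1$ then changes only in main steps in which it is active. Such a step, with sample $k$ and residual $r$, adds $c_j\psi_i$ to its preactivation on $x_j$. Here
$$\psi_i=\zeta r\delta_i,$$
$\delta_i$ is the derivative of $r$ with respect to that neuron's preactivation, and $c_j=\Gamma_{kj}$ if $e=0$ while $c_j=1$ if $e\ge1$.

In a main step, the preactivation of this neuron on the sample used is $u_{ik}$ if $e=0$, and is its bias if $e\geq1$. By (F1) and (F2), if $\psi_i<0$ the neuron is inactive in all later main steps, and if $\psi_i>0$ it is active in the next one.

Hence there are a nonempty set $S$ and a time $t_0$ with the following properties. From $t_0$ on, all levels are at least $e$. In every main step from $t_0$ on, the active neurons of layer $e+1$ are exactly those of $S$, and
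$$\psi_i>0\quad\text{for all }i\in S. \tag{A.2}$$

*Step 2: growth of degrees.* Call a variable *frozen* if it changes only finitely often. Enlarge $t_0$ so that no frozen variable changes from $t_0$ on, and set $M_0=M(t_0)+1$. By (F3), a sum of path products of frozen variables has degree at most $2LM_0$. By (F2), every other variable eventually has degree at least $M_0$. In particular, in a late main step, every weight joining two active neurons of layers $\ell>e$ has degree at least $M_0$.

From now on, $c_j$ and $\psi_i$ refer to the most recent main step, and $n=\min_{i\in S}\deg\psi_i$. In a late main step, $\deg r$ is at least the previous value of $n$, and $\deg\delta_i\ge M_0$. So each such step raises $n$ by at least $M_0$. After $2L+1$ of them, $n>2LM_0$.

*Step 3: the signal from $S$ dominates.* Put $\pi_i=\psi_i$ for $i\in S$. For a neuron $i'$ of layer $\ell\ge e+2$, put
$$\pi_{i'}=\sum_iW^\ell_{i'i}\pi_i .$$
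The sum runs over $S$ if $\ell=e+2$, and over the active neurons of layer $\ell-1$ otherwise. We show by induction on $\ell$ that, at all sufficiently late times and for all $j$,
$$\text{preactivation of neuron }i'\text{ on }x_j=c_j\pi_{i'}+\text{terms of lower degree}. \tag{A.3}$$
For $\ell=e+1$ the claim concerns only $i'\in S$. For $\ell=L$, the left side means $r_j$ and the bias means $\beta_j$.

For $\ell=e+1$, (A.3) follows from (F2) and $n>2LM_0$, because any input from layer $e$ involves only frozen variables. Thus the neurons of $S$ are active on every input.

Now let $\ell\ge e+2$, and assume (A.3) in the preceding layers. Each of layers $e+2,\dots,\ell-1$ has the same active set on all inputs, so $\pi_{i'}$ is well defined. These active sets are nonempty because no layer is dead. Hence $\deg\pi_{i'}\ge n$. Moreover, levels $e+1,\dots,\ell-1$ eventually stop occurring, and layer $\ell$ then changes only in main steps.

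Besides $c_j\pi_{i'}$, the preactivation contains three kinds of terms.

1. The lower-order terms of the previous layer, multiplied by weights. These have degree below $\deg\pi_{i'}$ by Lemma A.1.
2. When $\ell=e+2$, the input from neurons outside $S$. These neurons and their outgoing weights are frozen, so this input has degree below $n$.
3. The bias. If it is frozen, its degree is below $n$. Otherwise, at late times, its last increment $\zeta r\delta_{i'}$ came from a late main step. In that step each $i\in S$ was joined to $i'$ by an active path, so $\deg\delta_i\ge M_0+\deg\delta_{i'}$. Since $n$ does not decrease, the degree of the bias is again below $n$.

This proves (A.3).

*Step 4: contradiction.* Apply (A.3) with $\ell=L$ at the start of a late main step with sample $k$. It gives
$$r=c_k\sum_{i\in S}\delta_i\psi_i+\text{terms of lower degree},$$
where the $\psi_i>0$ come from the preceding main step. Hence $r\delta_i>0$ for some $i\in S$. The new increment $-\eta r\delta_i$ is negative, contradicting (A.2). ∎

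*Proof of Theorem 3.1.* Under (S1), a formal run that never died would contradict Lemma A.2.

For (S2), consider pure steps that use the samples $1,2,\dots,m,1,2,\dots$ in turn, starting at any time of any formal run. Their finite record sequences with no dead layer form a finitely branching tree. By Lemma A.2 and König's lemma, this tree is finite. So one fixed finite block of batches kills every formal run in which it occurs. Under (S2), that block occurs almost surely.

The limit of the probability follows from Fubini's theorem and bounded convergence. ∎

*Justification of Remark 3.2.* In Lemma A.1, take every row of $W^1$ equal to $w$ at the test point $\theta^*$. If $b^L$ is fixed, treat the labels as further indeterminates, equal to $-1$ at the test point.

All initial variables are then positive at the test point, except for hidden biases fixed at zero. Omit these from the generators of $\mathcal P$, and give the zero polynomial degree $-\infty$. Weights, residuals and preactivations of active neurons still lie in $\mathcal P$. A zero bias is changed only when its neuron is active, and then the derivative with respect to it has degree at most $\deg r_k$. Thus (F1)–(F3) hold, and the rest of the proof is unchanged. ∎

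## Appendix B. Estimates for wide networks

Unless stated otherwise, constants $c,C$ depend only on the data and on $L$. The width is always taken large in terms of all fixed parameters. We use the standard bounds on norms of Gaussian matrices and on sizes of nets [20].

**The kernel.** Under (P) or (I), the half-spaces $\{w:w\cdot x_k>0\}$ have distinct boundaries, so their indicators are linearly independent. The matrix with entries $P(Z^1_j>0,Z^1_k>0)$ is therefore positive definite. Its entrywise product with a positive semidefinite matrix with positive diagonal is again positive definite. So the term $\ell=1$ of $H$ is positive definite, and hence so is $H$.

Under (P), all entries of $\Sigma^\ell$, $G^\ell$, $\Delta^\ell$ and $H$ are positive. By the Perron–Frobenius theorem, $\lambda$ is then simple and has a positive unit eigenvector $v$. Under (I), every $\Sigma^\ell$ is positive definite, by induction. In both cases some top eigenvector $v$ satisfies $v^{T}\Sigma^Lv>0$.

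**Normalization.** Write $z^\ell_k=\mathcal N^\ell(x_k)$ and $h^\ell_k=(\phi(z^\ell_k),1)$ for $1\le\ell<L$, and $h^0_k=(x_k,1)$. For vectors of layer $\ell$, with or without the appended coordinate, use the inner product $\langle w,w'\rangle=N_\ell^{-1}\sum_iw_iw_i'$. The norms $\|\cdot\|$, operator norms and adjoints refer to these inner products. The Euclidean norm on $\mathbb R^m$ is written $|\cdot|$.

Let $A^\ell=[W^\ell,b^\ell]$ for $\ell<L$, let $A^L=[W^L,b^L]/\sqrt N$, and let $U^\ell$ be the weight part of $A^\ell$. From here on the residual is rescaled:
$$r_k=\big(\mathcal N^L(x_k)-y_k\big)/\sqrt N .$$
With $D^\ell_k=\operatorname{diag}\mathbf 1\{z^\ell_k>0\}$, define the backward signals
$$\delta^L_k=1,\qquad \xi^\ell_k=(U^{\ell+1})^*\delta^{\ell+1}_k,\qquad\delta^\ell_k=D^\ell_k\xi^\ell_k .$$
Gradient descent becomes
$$A^\ell(t+1)=A^\ell(t)-\frac\eta m\sum_kr_k(t)\,\delta^\ell_k(t)\,\langle h^{\ell-1}_k(t),\,\cdot\,\rangle. \tag{B.1}$$

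Quantities without a time argument are taken at $t=0$. We write $\|A\|=\max_\ell\|A^\ell\|$, and $P_S$ is the coordinate projection onto a set $S$. Let $p$ be the orthogonal projection of $r(0)$ onto the top eigenspace of $H$. For $1\le\ell<\ell'\le L$, put
$$J^{\ell,\ell'}_k=U^{\ell'}D_k^{\ell'-1}\cdots D_k^{\ell+1}U^{\ell+1},$$
so that $\xi^\ell_k=(J_k^{\ell,L})^*1$.

Let $\Xi^\ell\sim N(0,2\Delta^{\ell+1})$ be independent of $Z^\ell$. Inside norms and inner products, $Z^\ell_k$ and $\Xi^\ell_k$ denote the vectors in $\mathbb R^N$ formed from $N$ independent copies of the pair $(Z^\ell,\Xi^\ell)$.

**Lemma B.1.** *There are $a\in(0,\frac14]$ and a coupling such that, with high probability, the following hold for all samples and layers.*

*(a) $\|A\|\le C$. Each of $\|z^\ell_k-Z^\ell_k\|$, $\|\xi^\ell_k-\Xi^\ell_k\|$ and $\|\delta^\ell_k-\mathbf 1\{Z_k^\ell>0\}\Xi^\ell_k\|$ is at most $N^{-a}$. The Gram matrices of the $h^\ell_k$ and of the $\delta^\ell_k$ are within $N^{-a}$ of $G^\ell$ and $\Delta^\ell$.*

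*(b) For every $u\ge N^{-1/3}$, at most $CuN$ coordinates of $Z^\ell_k$ lie in $[-u,u]$.*

*(c) For all $\kappa>0$ and all sets $S,T$ of size at most $\kappa N$, we have $\|P_TJ_k^{\ell,\ell'}P_S\|\le C\kappa^{0.45}$, where $P_T$ is omitted if $\ell'=L$. In particular, $\|P_S\xi^\ell_k\|\le C\kappa^{0.45}$.*

*(d) $N^{-1/2}/\log N\le|p|\le|r(0)|\le N^{-1/2}\log N$.*

*Proof.* The bound on $\|A\|$ is standard, and (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Applying (b) and Markov's inequality at the threshold $\rho^{2/3}$ gives, for $\rho\ge N^{-1/2}$,
$$\|w-Z^\ell_k\|\le C\rho\ \Longrightarrow\ w\text{ and }Z^\ell_k\text{ differ in sign in at most }C'\rho^{2/3}N\text{ coordinates}. \tag{B.2}$$

For (c), the factor $U^{\ell'}$ is independent of the remaining factors. Condition on those factors, on the event that their product has norm at most $C$. For fixed unit vectors $w,w'$, the variable $\langle w',J^{\ell,\ell'}_kw\rangle$ is then a centered Gaussian with variance at most $C/N$. Take a $\frac14$-net of the unit sphere on each support of size $n$. These nets have at most $(9eN/n)^n$ points in total. A union bound gives
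$$\max_{|S|,|T|\le n}\|P_TJ_k^{\ell,\ell'}P_S\|\le C\sqrt{(n/N)\log(eN/n)},$$
except with probability at most $(eN/n)^{-n}$. The sum of these probabilities over $1\le n\le N$ tends to zero. Since $\sqrt{\kappa\log(e/\kappa)}\le C\kappa^{0.45}$ on $(0,1]$, this proves (c).

For (a), call an error *small* if it is at most a fixed negative power of $N$ with high probability. Given the earlier layers, the vectors $(z^\ell_{k,i})_{k\le m}$, $i\le N$, are independent centered Gaussians with a common covariance $\hat\Sigma^\ell$. Here $\hat\Sigma^1=\Sigma^1$, and $\hat\Sigma^\ell_{jk}=2\langle\phi(z^{\ell-1}_j),\phi(z^{\ell-1}_k)\rangle$ for $\ell\ge2$.

Write these vectors as $(\hat\Sigma^\ell)^{1/2}g_i$ with standard Gaussian $g_i$, using auxiliary randomness if $\hat\Sigma^\ell$ is singular. Define the copies of $Z^\ell$ as $(\Sigma^\ell)^{1/2}g_i$. The inequality $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$ and Chebyshev's inequality show, by induction on $\ell$, that all the forward errors are small.

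The backward errors are handled by downward induction. Let $\Pi$ be the orthogonal projection onto the span of the $\phi(z^\ell_k)$, and let $U=U^{\ell+1}$. Let $\mathcal F$ be generated by $U\Pi$, by all the other layers, and by the forward auxiliary variables. All preactivations, the copies of $Z^\ell$, and the $\delta^{\ell+1}_k$ are $\mathcal F$-measurable. With $U'$ an independent copy of $U$, the matrix $\tilde U=U(I-\Pi)+U'\Pi$ has the law of $U$ and is independent of $\mathcal F$. Moreover,
$$\xi^\ell_k=\tilde U^*\delta^{\ell+1}_k-\Pi\tilde U^*\delta^{\ell+1}_k+\Pi\xi^\ell_k .$$

Choose an orthonormal basis of the range of $\Pi$ as a function of the first $\ell$ layers. It has at most $m$ elements. For a basis vector $w$, the variable $\langle w,\tilde U^*\delta^{\ell+1}_k\rangle$ is a centered Gaussian given $\mathcal F$, and $\langle w,\xi^\ell_k\rangle=J_k^{\ell,L}w$ is a centered Gaussian given the hidden layers. Both variances are $O(1/N)$ with high probability, so the last two terms are small.

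Given $\mathcal F$, the first term has independent Gaussian rows whose covariance is twice the Gram matrix of the $\delta^{\ell+1}_k$. Couple these rows to copies of $\Xi^\ell$ as before. The copies are independent of $\mathcal F$, and $\xi^\ell_k-\Xi^\ell_k$ is small. By (B.2) and (c), $\delta^\ell_k-\mathbf 1\{Z^\ell_k>0\}\Xi^\ell_k$ is also small. Chebyshev's inequality then controls the Gram matrix of the $\delta^\ell_k$, which completes the induction.

Finally, $\sqrt N\,r(0)$ converges in law to $N(-y,\Sigma^L)$, and $v^T\Sigma^Lv>0$. This gives (d). ∎

From now on we work on the event of Lemma B.1. By (B.1), whenever $\|A(t)-A(0)\|\le1$,
$$\|A(t+1)-A(t)\|\le C\eta|r(t)|. \tag{B.3}$$

**Lemma B.2.** *Let $N^{-a}\le\rho\le1$, and suppose that $\|A(t)-A(0)\|\le\rho$.*

*(a) $\|h^\ell_k(t)-h^\ell_k\|\le C\rho$ and $\|\delta^\ell_k(t)-\delta^\ell_k\|\le C\rho^{0.3}$.*

*(b) If $|S|\le\rho^{2/3}N$, then $\|P_S(\xi^1_k(t)-\xi^1_k)\|\le C\rho^{0.6}$.*

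*(c) If also $\|A(t+1)-A(0)\|\le\rho$, then $|r(t+1)-(I-\eta H)r(t)|\le C\eta\rho^{0.3}|r(t)|$.*

*Proof.* Since $\phi$ is 1-Lipschitz, all preactivations and activations move by at most $C\rho$ in norm. Fix a sample and drop its index. Let $T^\ell$ be the set of coordinates in which the signs of $z^\ell(0)$ and $z^\ell(t)$ differ. In case (c), include also those in which the sign of $z^\ell(t+1)$ differs. By (B.2), $|T^\ell|\le C\rho^{2/3}N$.

Run the backward recursion with any weights $\hat U^\ell$ within $\rho$ of $U^\ell$, and with any diagonal matrices $\hat D^\ell$ that have entries in $[0,1]$ and agree with $D^\ell$ outside $T^\ell$. Call the results $\hat\xi^\ell$ and $\hat\delta^\ell$. We have
$$\hat\delta^\ell-\delta^\ell=\hat D^\ell(\hat\xi^\ell-\xi^\ell)+(\hat D^\ell-D^\ell)\xi^\ell .$$
Lemma B.1(c) and downward induction give
$$\|\hat\xi^\ell-\xi^\ell\|+\|\hat\delta^\ell-\delta^\ell\|\le C\rho^{0.3}. \tag{B.4}$$
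This proves (a).

The vector $w^\ell=(\hat D^\ell-D^\ell)\hat\xi^\ell$ is supported on $T^\ell$ and has norm at most $C\rho^{0.3}$. Expanding instead by $\hat\delta^\ell-\delta^\ell=D^\ell(\hat\xi^\ell-\xi^\ell)+w^\ell$, we get
$$\hat\xi^1-\xi^1=\sum_{\ell=2}^{L-1}(J^{1,\ell})^*w^\ell+O(\rho).$$
After projecting onto $S$, a second use of Lemma B.1(c) gains another factor $\rho^{0.3}$. This proves (b).

For (c), take $\hat U^\ell=U^\ell(t+1)$. Choose $\hat D^\ell_j$ of the above kind so that
$$\phi(z^\ell_j(t+1))-\phi(z^\ell_j(t))=\hat D^\ell_j\big(z^\ell_j(t+1)-z^\ell_j(t)\big).$$
Telescoping through the layers gives the exact identity
$$r_j(t+1)-r_j(t)=-\frac\eta m\sum_{\ell,k}r_k(t)\,\langle\hat\delta^\ell_j,\delta^\ell_k(t)\rangle\,\langle h^{\ell-1}_j(t),h^{\ell-1}_k(t)\rangle .$$
Now apply (a), (B.4) and Lemma B.1(a). ∎

**Lemma B.3.** *Fix $\mu_0>1$. There are $C$ and $s_0>0$, depending on $\mu_0$ but not otherwise on $\eta$, with the following property. Let $\mu\ge\mu_0$ and $0<s\le s_0$, and let $\tau$ be the first $t$ with $\eta\mu^t|p|>s$. Then $\tau=(1+o(1))\frac{\log N}{2\log\mu}$, and*
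$$\sum_{t<\tau}\eta|r(t)|\le Cs,\qquad \max_{t\le\tau}\|A(t)-A(0)\|\le Cs,$$
$$|r(t)-(-\mu)^tp|\le Cs^{0.3}\mu^t|p|\qquad\text{for }t\in\{\tau-1,\tau\}.$$

*Proof.* The size of $\tau$ follows from Lemma B.1(d). The matrix $F=I-\eta H$ has norm $\mu$. On the orthogonal complement of the top eigenspace, its norm is at most some $\nu\in[1,\mu)$. Consequently $\eta\tau\nu^\tau|r(0)|\le N^{-a'}$ for some $a'\in(0,a]$ depending on $\eta$.

Let $t<\tau$, and suppose that $|r(u)-F^ur(0)|\le\mu^u|p|$ for all $u\le t$. Then $|r(u)|\le2\mu^u|p|+\nu^u|r(0)|$. Also $\eta\mu^u|p|\le s\mu^{u+1-\tau}$. Summing (B.3) step by step shows that, for $u\le t$, both $A(u)$ and $A(u+1)$ are within
$$\rho_u=C\big(s\mu^{u+1-\tau}+N^{-a'}\big)\le1$$
of $A(0)$. We have $\eta/\mu\le2/\lambda$ and $|r(0)|\le|p|\log^2N$. Lemma B.2(c) therefore gives
$$|r(t+1)-F^{t+1}r(0)|\le C\eta\sum_{u\le t}\mu^{t-u}\rho_u^{0.3}|r(u)|\le C\mu^{t+1}|p|\sum_{u<\tau}\rho_u^{0.3}\Big(2+\big(\tfrac\nu\mu\big)^u\log^2N\Big).$$

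Here $\sum_{u<\tau}\rho_u^{0.3}\le Cs^{0.3}+o(1)$. The terms containing $\log^2N$ sum to $o(1)$, because $\rho_u$ is at most a negative power of $N$ when $u\le\tau/2$, and $(\nu/\mu)^u$ is when $u>\tau/2$. The right side is thus at most $Cs^{0.3}\mu^{t+1}|p|$. For small $s_0$ this closes the induction, and it also gives the first two bounds.

The last bound follows because $|F^tr(0)-(-\mu)^tp|\le\nu^t|r(0)|=o(\mu^t|p|)$ for $t\ge\tau-1$. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, constants may depend on $\eta$.

*Proof of (a).* Since $H$ is positive definite, $\|I-\eta H\|<1$. Fix $\rho>0$ so small that
$$\vartheta=\|I-\eta H\|+C\eta\rho^{0.3}<1,$$
with $C$ from Lemma B.2(c). Induction with (B.3) and Lemma B.2(c) gives $|r(t)|\le\vartheta^t|r(0)|$ and
$$\sum_t\|A(t+1)-A(t)\|\le CN^{-1/2}\log N<\rho .$$
So the loss tends to zero. A bound of the same order holds for $\sum_t\|z^\ell_k(t+1)-z^\ell_k(t)\|$.

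The vector with coordinates $\sup_t|z^\ell_{k,i}(t)-Z^\ell_{k,i}|$ therefore has norm at most $2N^{-a}$. As in (B.2), all but $O(N^{1-2a/3})$ coordinates keep their sign forever. ∎

*Proof of (b).* We show that the growing oscillation kills a positive fraction of the neurons that are barely active on a single input.

Call $k$ *exposed* if some $w$ satisfies $w\cdot x_k=0$ and $w\cdot x_j<0$ for all $j\ne k$. Under (I), every index is exposed. Under (P), put $\tilde x_j=x_j/(x_j\cdot x_1)$ and choose $k$ maximizing $|\tilde x_k|$. The $\tilde x_j$ are distinct, so $w=\tilde x_k-|\tilde x_k|^2x_1$ shows that $k$ is exposed. Under (P) we also have $p=\pm|p|v$ with $v$ positive. In both cases, then, some exposed $k$ satisfies $|p_k|\ge c|p|$.

Apply Lemma B.3 with $\mu_0=\mu$ and a small $s$, to be fixed below. Then $\eta|r_k(\tau-1)|\ge cs$. Put
$$R(t)=\frac\eta m\|h^0_k\|^2\sum_{u<t}r_k(u).$$
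Since $|R(\tau)-R(\tau-1)|\ge cs$, there are $t^*\in\{\tau-1,\tau\}$ and a sign $\sigma$ such that $\sigma R(t^*)\ge2c_1s$. Here $c_1>0$ does not depend on $s$.

Drop the layer index 1, and consider
$$S=\Big\{i:\ \tfrac14c_1s<Z_{k,i}<\tfrac12c_1s,\quad Z_{j,i}<-2\text{ for }j\ne k,\quad\sigma\Xi_{k,i}>2\Big\}.$$
The vector $Z$ has a positive continuous density on the subspace $\{(w\cdot x_j)_j:w\in\mathbb R^d\}$. Because $k$ is exposed, this subspace contains a point whose $k$th coordinate is zero and whose other coordinates are below $-3$. The $k$th coordinate does not vanish identically on the subspace, and $\Xi$ is independent of $Z$. The law of large numbers, applied to each of the finitely many possible pairs $(k,\sigma)$, gives
$$c_2sN\le|S|\le CsN$$
with high probability.

Define
$$q=\frac\eta m\|h^0_k\|^2\sum_{u<t^*}r_k(u)\big(\xi_k(u)-\xi_k(0)\big).$$
Lemma B.2(b) with $\rho=Cs$, together with Lemma B.3, gives $\|P_Sq\|\le Cs^{1.6}$.

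Remove three groups of neurons from $S$.

1. Remove those violating any of $0<z_{k,i}(0)<c_1s$, $\ \sigma\xi_{k,i}(0)>1$, and $z_{j,i}(0)<-1$ for $j\neq k$. By Lemma B.1(a), there are $o(N)$ of them.
2. Remove those with $\sum_{t<\tau}|z_{j,i}(t+1)-z_{j,i}(t)|\ge1$ for some $j$. The vector of these sums has norm at most $Cs$, so there are at most $Cs^2N$ of them.
3. Remove those with $|q_i|>c_1s$. There are at most $Cs^{1.2}N$ of them.

Fix $s$ so small that at least $c_2sN/2$ neurons remain.

Each remaining neuron is alive at time 0 and is inactive on every $x_j$, $j\ne k$, up to time $\tau$. Suppose it were alive at time $t^*$. Since first-layer death is permanent, it would have been active on exactly $x_k$ at all times up to $t^*$. Then (B.1) would give
$$z_{k,i}(t^*)=z_{k,i}(0)-R(t^*)\xi_{k,i}(0)-q_i<c_1s-2c_1s+c_1s=0,$$
a contradiction. So all the remaining neurons are dead by time $\tau$. ∎

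## Appendix D. Proof of Theorem 4.2

Nonresonance ensures that the run leaves the linear regime in one large step. That step gives all residuals, and almost all first-layer backward signals, a common sign. The next step then kills the layer.

Apply Lemma B.3 with $\mu_0=2$, so that all constants are independent of $\eta$. The number $s$ is small, depending on $\varepsilon$.

*Step 1: the first nonlinear step is large.* Choose $M$ such that $1/M\le\sqrt N|p|\le M$ has limiting probability at least $1-\varepsilon$, and work on this event. Put
$$g=\frac{\eta\mu^\tau|p|}{m}=\frac1m\cdot\frac\eta\mu\cdot\frac{\mu^{\tau+1}}{\sqrt N}\cdot\sqrt N|p| .$$
We have $g>s/m$ and $1/\lambda\le\eta/\mu\le2/\lambda$. By nonresonance, $\mu^{\tau+1}/\sqrt N$ is either below $1/K$ or above $K$. Choose $K$ large in terms of $s$ and $M$. The first alternative is then impossible, and the second gives $g\ge1/s$.

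By Lemma B.3, there is a sign $\sigma$ such that
$$-\tfrac\eta m\,r(\tau)=g\big(\sigma v+O(s^{0.3})\big).$$
Since $\|A(\tau)\|/g\le Cs$, Lemma B.2(a) and (B.1) give, in operator norm,
$$g^{-1}A^\ell(\tau+1)=\sigma\sum_kv_k\,\delta^\ell_k\,\langle h^{\ell-1}_k,\,\cdot\,\rangle+O(s^{0.3}). \tag{D.1}$$

*Step 2: the forward pass.* Put $\tilde z^\ell_j=g^{-\ell}z^\ell_j(\tau+1)$. Define $\alpha^0=G^0$ and, for $1\le\ell<L$,
$$Y^\ell_j=\sigma\sum_kv_k\,\alpha^{\ell-1}_{kj}\,\mathbf 1\{Z^\ell_k>0\}\,\Xi^\ell_k,\qquad\alpha^\ell_{kj}=E\,\phi(Z^\ell_k)\phi(Y^\ell_j).$$
Expectations are taken with $\sigma$ fixed, and they do not depend on its value. Each law of large numbers below is applied to both values of $\sigma$.

Suppose that $\alpha^{\ell-1}$ has positive entries. Given $Z^\ell$, the variable $Y^\ell_j$ is a centered Gaussian. All covariances of $\Xi^\ell$ are positive, so its conditional variance is at least $c$ whenever some $Z^\ell_k$ is positive. Hence $\alpha^\ell$ also has positive entries.

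Induction on $\ell$, using (D.1), Lemma B.1(a) and the law of large numbers, gives $\|\tilde z^\ell_j-Y^\ell_j\|\le Cs^{0.3}$ with high probability. The appended coordinate of a hidden layer contributes at most $1/N$ to the inner products involved. At the output we obtain, for every $j$,
$$\sigma g^{-L}r_j(\tau+1)=\sum_kv_k\alpha^{L-1}_{kj}+O(s^{0.3})\ge c. \tag{D.2}$$

*Step 3: the backward pass.* Put $\tilde D^\ell_j=D^\ell_j(\tau+1)$, and define
$$\tilde\xi^\ell_j=g^{\ell-L}\xi^\ell_j(\tau+1),\qquad \gamma^\ell_{kj}=g^{\ell-L}\langle\delta^\ell_k,\delta^\ell_j(\tau+1)\rangle .$$
Then $\gamma^L_{kj}=1$ and $|\gamma^\ell_{kj}|\le C$. Taking adjoints in (D.1) gives, in norm,
$$\sigma\tilde\xi^\ell_j=\sum_kv_k\,\gamma^{\ell+1}_{kj}\,\phi(z^\ell_k)+O(s^{0.3}). \tag{D.3}$$
Therefore, for every sample index $n$,
$$\gamma^\ell_{nj}=\sum_kv_k\,\gamma^{\ell+1}_{kj}\,\big\langle\sigma\delta^\ell_n,\ \tilde D^\ell_j\phi(z^\ell_k)\big\rangle+O(s^{0.3}).$$

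By the conditional variance bound and the law of large numbers, at most $Cs^{0.2}N$ coordinates have both $Z^\ell_{n,i}>0$ and $|Y^\ell_{j,i}|\le s^{0.2}$. By Markov's inequality, at most $Cs^{0.2}N$ coordinates have $|\tilde z^\ell_{j,i}-Y^\ell_{j,i}|>s^{0.2}$. So among the coordinates with $Z^\ell_{n,i}>0$, the gate $\tilde D^\ell_j$ differs from $\mathbf 1\{Y^\ell_j>0\}$ in at most $Cs^{0.2}N$ places. Parts (a) and (c) of Lemma B.1 and the law of large numbers now give
$$\big\langle\sigma\delta^\ell_n,\tilde D^\ell_j\phi(z^\ell_k)\big\rangle=E\Big[\sigma\Xi^\ell_n\,\mathbf 1\{Y^\ell_j>0\}\,\mathbf 1\{Z^\ell_n>0\}\,\phi(Z^\ell_k)\Big]+O(s^{0.09}).$$

This expectation is strictly positive. Indeed, $P(Z^\ell_n>0,Z^\ell_k>0)>0$, and on that event
$$E\big[\sigma\Xi^\ell_n\mathbf 1\{Y^\ell_j>0\}\,\big|\,Z^\ell\big]=\frac{\operatorname{Cov}(\sigma\Xi^\ell_n,Y^\ell_j\mid Z^\ell)}{\sqrt{2\pi\operatorname{Var}(Y^\ell_j\mid Z^\ell)}}>0 .$$
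For small $s$, downward induction yields $\gamma^\ell_{kj}\ge c$ for all indices.

*Step 4: the fatal step.* Discard the following first-layer neurons:

- those with $0<\max_kz^1_{k,i}(0)\le s^{0.1}$;
- those at which the error term of (D.3), for $\ell=1$ and some $j$, exceeds $s^{0.2}$ in absolute value;
- those with $|\tilde z^1_{n,i}|>s^{-0.1}$ for some $n$.

By Lemma B.1 and Markov's inequality, at most $Cs^{0.1}N$ neurons are discarded. This is at most $\varepsilon N$ for small $s$.

Consider any other neuron $i$ that is alive at time $\tau+1$. It was alive at time 0, so (D.3) gives $\sigma\tilde\xi^1_{j,i}\ge cs^{0.1}$ for all $j$. By (B.1), for every $n$,
$$z^1_{n,i}(\tau+2)=g\,\tilde z^1_{n,i}-\frac\eta m\,g^{2L-1}\sum_j\big(\sigma g^{-L}r_j(\tau+1)\big)\,\langle h^0_j,h^0_n\rangle\,\mathbf 1\{\tilde z^1_{j,i}>0\}\,\sigma\tilde\xi^1_{j,i}.$$
Every summand is nonnegative by (D.2) and (P), and at least one indicator equals one. Since $\eta\ge3/\lambda$, $g\ge1/s$ and $L\ge2$,
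$$z^1_{n,i}(\tau+2)\le gs^{-0.1}-cg^3s^{0.1}<0$$
for small $s$. So at most $\varepsilon N$ first-layer neurons are alive at time $\tau+2$.

*Step 5: no neuron survives when $L=2$.* Fix a hidden neuron. Let $u_j$ be its preactivations, let $w$ be $\sigma\sqrt N$ times its output weight, and put $f_k=-\sigma\eta r_k/m$. One step of (B.1) reads
$$u_j\leftarrow u_j+w\sum_kf_k\langle h^0_k,h^0_j\rangle\mathbf 1\{u_k>0\},\qquad w\leftarrow w+\sum_kf_k\phi(u_k).$$
At time $\tau$ we have $cg\le f_k\le Cg$ for all $k$. At time $\tau+1$, (D.2) gives $f_k\le-cg^2$ for all $k$.

Let $u,u',u''$ be the values of $\max_ju_j$ at times $\tau,\tau+1,\tau+2$. Let $w,w'$ be the values of $w$ at times $\tau,\tau+1$. We may assume that $u,u'>0$, since otherwise the neuron is already dead.

- If $w\ge0$, then $w'\ge w+cgu$ and $u'\le u+Cgw$.
- If $w<0$, then $0<u'\le u-cg|w|$. Hence $w'\ge cgu-u/(cg)\ge cgu/2$.

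In both cases $w'>0$ and $u'\le Cgw'$. Therefore $u''\le u'-cg^2w'<0$ when $s$ is small, and the network is dead at time $\tau+2$.

After that time only the output bias moves, according to $b\leftarrow b-\frac\eta N(b-\bar y)$, where $\bar y$ is the mean label. For $N>\eta/2$, it converges to $\bar y$. ∎
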